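# THE SPECTRAL NORM OF AC⁰, UP TO A NEGLIGIBLE REWEIGHTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razborov and Sherstov (2008) asked whether $\mathsf{AC}^0$ contains sign matrices whose spectral norm is exponentially smaller than the trivial bound. We prove that it does, once a negligible reweighting of the entries is allowed. For all constants $\epsilon,c>0$ we construct an $\mathsf{AC}^0$ matrix $M=[f(x,y)]_{x,y\in\{0,1\}^n}$ and a matrix $B$ with $\|B\|\leqslant 2^{-n^{1-\epsilon}}\cdot 2^n$. The matrix $B$ arises from $M$ by scaling up an exponentially small fraction of the entries, and the average change per entry is at most $2^{-\log^c n}$. Both bounds are essentially optimal. The question with no reweighting remains open.

As a consequence, $\mathsf{AC}^0$ is almost maximally hard for communication under the *uniform* distribution: quantum protocols with $n^{1-\epsilon}$ qubits have advantage at most $2^{-\log^c n}$. Furthermore, learning $\mathsf{AC}^0$ from correlational queries takes $2^{n^{1-\epsilon}}$ steps under distributions within $2^{-\log^c n}$ of uniform. The near-optimal lower bounds of Sherstov and Wu (2019) on the threshold degree and sign-rank of $\mathsf{AC}^0$ follow as well, with a short proof.

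**Key words.** Spectral norm; sign-rank; smooth orthogonalizing distributions; average-case communication complexity; constant-depth circuits.

**AMS subject classifications.** 68Q11, 68Q17, 68Q32

## 1. Introduction.

The *spectral norm* of a sign matrix $M=[M_{xy}]_{x\in X,y\in Y}$ is at most $\sqrt{|X|\,|Y|}$. When it is exponentially smaller than that, $M$ is hard in several senses at once. Its sign-rank is large, efficient protocols cannot predict a uniformly random entry, and its rows cannot be learned from statistical queries.

Razborov and Sherstov [19] proved the first of these properties for $\mathsf{AC}^0$, with a sign-rank lower bound of $2^{\Omega(n^{1/3})}$. The first open problem in their paper is whether some $\mathsf{AC}^0$ matrix, on suitable multisets $X,Y$ of $n$-bit strings, has spectral norm $2^{-n^{\Omega(1)}}\sqrt{|X|\,|Y|}$. The exponent in the sign-rank bound has since been raised to $\tilde\Omega(n^{2/5})$ and $n^{1/2-\epsilon}$ by Bun and Thaler [8, 10], and to $n^{1-\epsilon}$ by Sherstov and Wu [23].

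These proofs bound the spectral norm of a *reweighted* matrix. The weights come from a probability distribution that is $\gamma$-*smooth*, meaning that it gives all or most inputs at least $\gamma$ times their uniform probability. In each case $\gamma$ is exponentially small. The guarantee therefore allows nearly all the weight to sit on atypical inputs, and says nothing about the hardness of a typical entry.

Our main result raises the smoothness from exponentially small to $1-o(1)$, while keeping the exponent $n^{1-\epsilon}$.

**Theorem 1.1 (Main result).** *For all constants $0<\epsilon<1$ and $c>0$, there is an $\mathsf{AC}^0$ family $f:\{0,1\}^n\times\{0,1\}^n\to\{-1,+1\}$ with the following property. Let $M=[f(x,y)]_{x,y}$. For all large $n$, there is a real matrix $B$ such that:*

1. *$B_{xy}M_{xy}\geqslant1$ for all $x,y$, and $B_{xy}=M_{xy}$ for all but a $2^{-n/3}$ fraction of the entries;*
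2. *in every row and every column, the average of $|B_{xy}-M_{xy}|$ is at most $2^{-\log^c n}$;*
3. *$\|B\|\leqslant 2^{-n^{1-\epsilon}}\cdot2^n$.*

There is little room for improvement. Any matrix with property 1 has spectral norm at least $2^{n/2}$. Given property 3, the bound in property 2 cannot be made smaller than inverse quasipolynomial for any function in $\mathsf{AC}^0$ (Proposition 6.1).

Theorem 1.1 falls short of solving the problem of [19] as posed, which allows arbitrary multisets $X,Y$ but no reweighting of individual entries. It determines how closely an affirmative answer can be approached on the full cube. This is close enough for several applications, which we now describe.

### 1.1. Communication complexity.

Bun and Thaler [9] proved that $\mathsf{AC}^0$ has bounded-error quantum communication complexity $\Omega(n^{1-\epsilon})$ in the worst case. Less is known when the two inputs are independent. Under product distributions, the standard hard function in $\mathsf{AC}^0$ is set disjointness. It requires $\Omega(\sqrt n)$ bits by Babai, Frankl, and Simon [4], and $\Omega(n^{1/4})$ qubits by Bottesch, Gavinsky, and Klauck [5], in both cases for small constant error. We obtain a near-linear bound that holds even for negligible advantage.

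**Corollary 1.2 (Average-case communication).** *For all constants $0<\epsilon<1$ and $c>0$, there is an $\mathsf{AC}^0$ family $f$ such that, for large $n$ and uniformly random $x,y\in\{0,1\}^n$:*

1. *every quantum protocol with prior entanglement that exchanges at most $n^{1-\epsilon}$ qubits outputs $f(x,y)$ with probability at most $\frac12+2^{-\log^c n}$;*
2. *every matrix $R$ with entries in $[-1,1]$ and rank at most $2^{n^{1-\epsilon}}$ satisfies $|\mathbf E[f(x,y)R_{xy}]|\leqslant2^{-\log^c n}$.*

This contrasts with the theorem of Linial, Mansour, and Nisan [16], by which every $\mathsf{AC}^0$ matrix is close in mean square to a matrix of quasipolynomial rank. If the approximating matrix must be bounded, then even rank $2^{n^{1-\epsilon}}$ gives only negligible correlation.

### 1.2. Learning theory.

Let $g$ be an unknown function and $D$ an unknown distribution. A *correlational query* with tolerance $\tau$ is a function $\phi:\{0,1\}^n\to[-1,1]$, answered by any number within $\tau$ of $\mathbf E_D[g\phi]$; see Feldman [13]. Under the uniform distribution, the algorithm of [16] learns $\mathsf{AC}^0$ from quasipolynomially many such queries. We show that a negligible change in the distribution, with every label still correct, makes the task almost maximally hard.

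**Corollary 1.3 (Learning near the uniform distribution).** *For all constants $0<\epsilon<1$ and $c>0$, there are functions $f_x:\{0,1\}^n\to\{-1,+1\}$, computed by circuits of a fixed depth and polynomial size, and distributions $D_x$ within statistical distance $2^{-\log^c n}$ of uniform, with the following property. Suppose that a learner accesses $(f_x,D_x)$ only through $2^{n^{1-\epsilon}}$ correlational queries of tolerance $2^{-n^{1-\epsilon}}$. Then for a random $x$ and suitable valid answers, with probability $1-o(1)$ its hypothesis has error at least $\frac12-2^{-n^{1-\epsilon}}$ under $D_x$.*

The restriction to correlational queries matters. A learner that sees the examples can remove outliers [15]. General statistical queries can also beat sign-rank barriers, as Patel [18] showed for a class of DNF formulas.

### 1.3. Sign-rank and threshold circuits.

Forster et al. [14] proved that every real matrix $B\neq0$ has sign-rank at least $\sqrt{|X|\,|Y|}\cdot\min|B_{xy}|/\|B\|$. Hence the matrix $M$ in Theorem 1.1 has sign-rank at least $2^{n^{1-\epsilon}}$. By [14, Lemma 5], the function $f$ requires threshold-of-majority circuits of size $2^{\Omega(n^{1-\epsilon})}$. These two bounds for $\mathsf{AC}^0$ are due to Sherstov and Wu [23], and only the proof is new.

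Theorem 1.1 also shows that $f$ has discrepancy at most $2^{-n^{1-\epsilon}}$ under the distribution proportional to $|B_{xy}|$. Discrepancy bounds of this strength were known [10, 23]. The new feature is that the distribution is within $2^{-\log^c n}$ of uniform.

### 1.4. Our proof and techniques.

We use the framework of [22, 19], in which the pattern matrix method [21] reduces the problem to constructing a smooth distribution that makes a Boolean function orthogonal to all low-degree polynomials. We begin with parity on polylogarithmically many bits, for which the uniform distribution works. We then raise the degree of orthogonality in a constant number of rounds, each of which barely moves the distribution. A round has three steps.

First, we encode the input by a list of symbols. The $i$th encoded bit is essentially the *parity of the number of occurrences* of symbol $i$. We show that this turns orthogonality to degree $d$ into approximate orthogonality to degree $\sqrt{nd}$, with error $n^{-\Omega(d)}$ (Section 3). List encodings were used for hardness amplification by Bun and Thaler [9] and refined in [23]. The new point is that, with parity decoding, the amplification holds for *uniformly random* lists. The analysis rests on the growth of Chebyshev polynomials, as in the small-error lower bound for OR [7].

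Second, we combine $T$ copies by an approximate majority, which reduces the error to $n^{-\Omega(dT)}$. Approximate majority was used for error amplification in [6, 10]. Our version of the argument keeps the whole uniform distribution in place and only adds a little weight to it.

Third, we use smoothness to remove the remaining error exactly, up to degree $\Omega(dT)$. This resembles the correction of almost $k$-wise independent distributions [3].

Up to logarithmic factors, a round multiplies both the degree and the number of variables by $T$ (Section 4). Repeating it drives the exponent toward 1 (Section 5).

## 2. Preliminaries.

Boolean functions take values in $\{-1,+1\}$. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Expectations are uniform unless stated otherwise. For functions on disjoint blocks of variables, $\bigotimes_i\phi_i$ denotes the function $(x_1,\dots,x_T)\mapsto\prod_i\phi_i(x_i)$.

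### 2.1. Matrix analysis.

We write $\|A\|$, $\|A\|_\Sigma$, and $\|A\|_{\mathrm F}$ for the spectral, trace, and Frobenius norms. We need the standard inequalities

$$\Big|\sum_{x,y}A_{xy}R_{xy}\Big|\leqslant\|A\|\,\|R\|_\Sigma,\qquad \|R\|_\Sigma\leqslant\|R\|_{\mathrm F}\sqrt{\operatorname{rank}R}. \tag{2.1}$$

### 2.2. Fourier transform and polynomials.

Let $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$ and $\hat\phi(S)=\mathbf E[\phi\chi_S]$. For $\phi,\psi:\{0,1\}^n\to\mathbb R$, write $\phi\equiv_d\psi$ if $\hat\phi(S)=\hat\psi(S)$ whenever $|S|\leqslant d$. Equivalently, $\mathbf E[\phi P]=\mathbf E[\psi P]$ for every polynomial $P$ of degree at most $d$.

**Proposition 2.1.**

(a) *If $\phi_i\equiv_d\psi_i$ for every $i$, then $\bigotimes_i\phi_i\equiv_d\bigotimes_i\psi_i$.*

(b) *If $|\mathbf E[\phi P]|\leqslant\eta\|P\|_\infty$ for all $P$ of degree at most $d$, then $\phi\equiv_d\xi$ for some $\xi$ with $\mathbf E|\xi|\leqslant\eta$.*

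(c) *For every $\rho:\{0,1\}^n\to\mathbb R$, there is $\rho'\equiv_d\rho$ with $\|\rho'\|_\infty\leqslant(n+1)^d\,\mathbf E|\rho|$.*

*Proof.* For (a), each Fourier coefficient of order at most $d$ of a tensor product is a product of coefficients of order at most $d$ of the factors. For (b), extend the functional $P\mapsto\mathbf E[\phi P]$ to all functions by the Hahn–Banach theorem, and let $\xi$ represent the extension. For (c), take $\rho'=\sum_{|S|\leqslant d}\hat\rho(S)\chi_S$. □

**Proposition 2.2.** *Let $\psi$ be a univariate polynomial of degree at most $D$, with $|\psi|\leqslant1$ on $[0,1]$. Then $|\psi(-u)|\leqslant\exp(2D\sqrt u)$ for all $u\geqslant0$.*

*Proof.* Write $1+2u=\cosh t$ with $t\geqslant0$. The extremal property of Chebyshev polynomials [20] gives $|\psi(-u)|\leqslant\cosh(Dt)\leqslant e^{Dt}$. Since $\cosh t\geqslant1+t^2/2$, we have $t\leqslant2\sqrt u$. □

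### 2.3. Constant-depth circuits.

Parity on $\log^{O(1)}n$ bits has constant-depth circuits of size $n^{O(1)}$. So does the test that exactly $k$ out of $n^{O(1)}$ bits are set, for $k=O(\log n)$ [2, 12]. We also need an odd version of approximate majority.

**Proposition 2.3.** *There is an $\mathsf{AC}^0$ family $A_T:\{-1,+1\}^T\to\{-1,+1\}$ such that $A_T(-a)=-A_T(a)$ for all $a$, and $A_T(a)=b$ whenever at least $3T/4$ coordinates of $a$ equal $b$.*

*Proof.* Ajtai [1] gives an $\mathsf{AC}^0$ family $A'$ with the second property. Put $A_T(a)=A'(a)$ if $A'(-a)=-A'(a)$, and $A_T(a)=a_1$ otherwise. □

### 2.4. Pattern matrices.

For $x=(x_{i,0},x_{i,1})_{i\in[m]}$ and $y=(s_i,t_i)_{i\in[m]}$, both in $\{0,1\}^{2m}$, define

$$G(x,y)=(x_{1,s_1}\oplus t_1,\ \dots,\ x_{m,s_m}\oplus t_m).$$

If either argument is fixed and the other is uniform, then $G(x,y)$ is uniform. The following is the formula for the spectral norm of a pattern matrix with blocks of size 2.

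**Theorem 2.4 (Sherstov [21]; see [19, Thm. 2.6]).** *For every $\phi:\{0,1\}^m\to\mathbb R$,*

$$\big\|[\phi(G(x,y))]_{x,y}\big\|=2^{2m}\max_{S\subseteq[m]}\big\{|\hat\phi(S)|\,2^{-|S|/2}\big\}.$$

### 2.5. Orthogonalizing weights.

It is convenient to leave our distributions unnormalized.

**Definition 2.5.** A *$(d,\delta)$-weight* for $f:\{0,1\}^n\to\{-1,+1\}$ is a function $w:\{0,1\}^n\to\mathbb R$ with

$$w\geqslant1\ \text{ everywhere},\qquad \mathbf E\,w\leqslant1+\delta,\qquad wf\equiv_d0.$$

The distribution proportional to $w$ is then $\frac1{1+\delta}$-smooth. A $(d,\delta)$-weight remains one when dummy variables are added to $f$ and $w$.

## 3. A result on bounded polynomials.

In this section we define our encoding and show that bounded polynomials have almost no correlation with high-order characters of the encoded string. We start with a statement about a single parity.

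**Lemma 3.1.** *Let $\Omega$ be a finite set, and let $\Omega'\subset\Omega$ have density $\sigma<1/2$. Let $P:\Omega^t\to[-1,1]$ be a sum of functions that each depend on at most $D$ coordinates. Then*

$$\Big|\mathop{\mathbf E}_{x\in\Omega^t}\Big[P(x)\,(-1)^{|\{j\,:\,x_j\in\Omega'\}|}\Big]\Big|\leqslant\exp\left(-2\sigma t+2D\sqrt{\frac{\sigma}{1-2\sigma}}\right).$$

*Proof.* The claim is trivial for $\sigma=0$. Otherwise, let $U_0$ and $U_1$ be the uniform distributions on $\Omega\setminus\Omega'$ and $\Omega'$. For real $p$, define

$$\pi_p=(1-p)U_0+pU_1,\qquad \psi(p)=\sum_{x\in\Omega^t}P(x)\prod_{j=1}^t\pi_p(x_j).$$

The signed measure $\pi_p$ has total mass 1 for every $p$. A function of $D$ coordinates therefore contributes to $\psi$ a polynomial of degree at most $D$, so that $\deg\psi\leqslant D$. For $p\in[0,1]$, the measure $\pi_p$ is a probability distribution, whence $|\psi(p)|\leqslant1$.

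The uniform distribution on $\Omega$ is $\pi_\sigma$. Changing its sign on $\Omega'$ gives

$$(1-\sigma)U_0-\sigma U_1=(1-2\sigma)\,\pi_{-u},\qquad u=\frac\sigma{1-2\sigma}.$$

The expectation in the statement thus equals $(1-2\sigma)^t\,\psi(-u)$, and Proposition 2.2 completes the proof. □

We now define the encoding. Let $n\geqslant32$ be a power of 2, and put

$$\lambda=4\log n,\qquad \theta=8\lambda n,\qquad K=8\lambda,\qquad N(n)=\theta\log(8n)=O(n\log^2n).$$

View a string $x\in\{0,1\}^{N(n)}$ as a list of $\theta$ symbols from $[8n]$. For $i\in[n]$, let $c_i(x)$ be the number of occurrences of $i$ in the list. For a uniformly random list, $c_i$ has mean $\lambda$. Define $\Phi=\Phi_n:\{0,1\}^{N(n)}\to\{0,1\}^n$ by

$$\Phi(x)_i=1\quad\Longleftrightarrow\quad c_i(x)\text{ is odd and }c_i(x)<K.$$

Since $K=O(\log n)$, the map $\Phi$ is computable in $\mathsf{AC}^0$.

**Theorem 3.2.** *Let $P:\{0,1\}^{N(n)}\to[-1,1]$ have degree at most $D$. Let $S\subseteq[n]$ be nonempty, with $|S|\geqslant D^2/n$. Then*

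$$\big|\mathbf E[P\cdot(\chi_S\circ\Phi)]\big|\leqslant n^{-3|S|}.$$

*Proof.* Let $I_i$ be the indicator of the event that $c_i$ is odd and $c_i\geqslant K$. Then $(-1)^{\Phi_i}=(-1)^{c_i}+2I_i$. Writing $I_R=\prod_{i\in R}I_i$, we obtain

$$\chi_S\circ\Phi=\sum_{R\subseteq S}2^{|R|}\,I_R\cdot(-1)^{\sum_{i\in S\setminus R}c_i}. \tag{3.1}$$

Fix $R$, and put $s=|S|$ and $r=|R|$. Condition on the set of positions that hold symbols from $R$, and on the symbols in those positions. This determines $I_R$. The other positions, say $t$ in number, are independent and uniform over $\Omega=[8n]\setminus R$. The density $\sigma$ of $S\setminus R$ in $\Omega$ satisfies

$$\frac{s-r}{8n}\leqslant\sigma\leqslant\frac s{7n}\leqslant\frac17,\qquad\text{so that}\qquad\frac\sigma{1-2\sigma}\leqslant\frac s{5n}.$$

Each monomial of $P$ depends on at most $D$ positions, and $2D\sqrt{s/(5n)}\leqslant s$ by hypothesis. If $t\geqslant\theta/2$, then $2\sigma t\geqslant\lambda(s-r)$. In that case Lemma 3.1 bounds the conditional expectation of $P\cdot(-1)^{\sum_{i\in S\setminus R}c_i}$, in absolute value, by

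$$e^{\,s-\lambda(s-r)}. \tag{3.2}$$

It remains to estimate two probabilities. If $I_R=1$, there are disjoint sets of $K$ positions, one for each $i\in R$, that are filled with the respective symbols. By the union bound,

$$\mathbf P[I_R=1]\leqslant\binom\theta K^{r}(8n)^{-Kr}\leqslant\Big(\frac{e\lambda}K\Big)^{Kr}=\Big(\frac e8\Big)^{Kr}\leqslant e^{-\lambda r}. \tag{3.3}$$

Each position holds a symbol from $R$ with probability at most $1/8$, so

$$\mathbf P[t<\theta/2]\leqslant2^\theta\,8^{-\theta/2}=2^{-4\lambda n}\leqslant e^{-\lambda s}. \tag{3.4}$$

By (3.2)–(3.4) and $|P|\leqslant1$,

$$\Big|\mathbf E\Big[P\cdot I_R\cdot(-1)^{\sum_{i\in S\setminus R}c_i}\Big]\Big|\leqslant e^{s-\lambda s}+e^{-\lambda s}\leqslant2e^{s-\lambda s}.$$

Summing according to (3.1) gives

$$\big|\mathbf E[P\cdot(\chi_S\circ\Phi)]\big|\leqslant3^s\cdot2e^{s-\lambda s}\leqslant(17n^{-4})^s\leqslant n^{-3s}.\qquad\square$$

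We now apply the encoding to a function and its weight. The degree of orthogonality increases, at the price of a small error.

**Lemma 3.3.** *Let $w$ be a $(d,\delta)$-weight for $h:\{0,1\}^n\to\{-1,+1\}$, where $d\geqslant1$ is an integer and $\delta\leqslant1$. Let $D\leqslant\sqrt{nd}$. Then $\mathbf E[w\circ\Phi]\leqslant1+2\delta$, and there is a function $\xi$ with*

$$(wh)\circ\Phi\equiv_D\xi,\qquad \mathbf E|\xi|\leqslant n^{-2d-1}.$$

*Proof.* Apply Theorem 3.2 to the constant polynomial 1. For every $z$,

$$\mathbf P[\Phi=z]=2^{-n}\sum_{S}\chi_S(z)\,\mathbf E[\chi_S\circ\Phi]\leqslant2^{-n}(1+n^{-3})^n\leqslant2\cdot2^{-n}.$$

Since $w-1\geqslant0$, it follows that $\mathbf E[(w-1)\circ\Phi]\leqslant2\delta$.

The Fourier coefficients of $wh$ vanish for $|S|\leqslant d$, and the others are at most $\mathbf E\,w\leqslant2$ in absolute value. Let $P$ have degree at most $D$, with $\|P\|_\infty\leqslant1$. By Theorem 3.2,

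$$\big|\mathbf E[P\cdot((wh)\circ\Phi)]\big|\leqslant2\sum_{s>d}\binom ns n^{-3s}\leqslant4n^{-2d-2}\leqslant n^{-2d-1}.$$

Proposition 2.1(b) now supplies $\xi$. □

## 4. Amplifying an orthogonalizing weight.

The purpose of this section is to turn the approximate orthogonality of Lemma 3.3 into exact orthogonality, while adding very little weight.

**Theorem 4.1.** *Let $n$ be a power of $2$ that exceeds a suitable absolute constant. Let $d$ and $T$ be positive integers with $8\mid T$ and $T^2d\leqslant n$. Suppose that $h:\{0,1\}^n\to\{-1,+1\}$ has a $(d,\delta)$-weight, and that $\gamma=\delta+n^{-d}$ is at most $1/(100T)$. Then*

$$f(x_1,\dots,x_T)=A_T\big(h(\Phi(x_1)),\dots,h(\Phi(x_T))\big)$$

*has a $(Td/8,\ 8T\gamma)$-weight.*

*Proof.* Let $w$ be the given weight. Put $D=Td/8$ and $\eta=n^{-2d-1}$. Since $D\leqslant\sqrt{nd}$, Lemma 3.3 provides a function $\xi$ with $(wh)\circ\Phi\equiv_D\xi$ and $\mathbf E|\xi|\leqslant\eta$.

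*Step 1: a single block.* For $b\in\{-1,+1\}$, define nonnegative functions on $\{0,1\}^{N(n)}$ by

$$v_b=2\,(w\circ\Phi)\cdot\mathbf 1[h\circ\Phi=b],\qquad \xi_b=2\max\{-b\xi,0\},\qquad \mu_b=v_b+\xi_b.$$

Then $\mu_{+1}-\mu_{-1}=2\,(wh)\circ\Phi-2\xi$, so

$$\mu_{+1}\equiv_D\mu_{-1}. \tag{4.1}$$

In particular, the two functions have the same mean, namely $\kappa=\mathbf E[w\circ\Phi]+\mathbf E|\xi|$. We have

$$1\leqslant\kappa\leqslant1+2\delta+\eta,\qquad \mathbf E\,v_b\leqslant\kappa,\qquad \mathbf E\,\xi_b\leqslant2\eta.$$

Since $T\gamma\leqslant1/100$, it follows that

$$(\kappa+2\eta)^T\leqslant(1+2\gamma)^T\leqslant1+3T\gamma\leqslant2. \tag{4.2}$$

*Step 2: cancelling the low-degree part.* Let $V=\bigotimes_{i=1}^T(w\circ\Phi)$, so that $V\geqslant1$. For uniform $a\in\{-1,+1\}^T$, we have $V=\mathbf E_a\bigotimes_iv_{a_i}$. Moreover, $f=A_T(a)$ on the support of $\bigotimes_iv_{a_i}$. Substituting $v_b=\mu_b-\xi_b$ gives

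$$fV=\mathop{\mathbf E}_a\sum_{S\subseteq[T]}(-1)^{|S|}A_T(a)\ \bigotimes_{i\in S}\xi_{a_i}\otimes\bigotimes_{i\notin S}\mu_{a_i}. \tag{4.3}$$

By (4.1) and Proposition 2.1(a), we may change the subscript of any factor $\mu$ without affecting the Fourier coefficients of order at most $D$. The term with $S=\varnothing$ is therefore equivalent to $\mathbf E_a[A_T(a)]\cdot\bigotimes_i\mu_{+1}$. This is zero because $A_T$ is odd.

For $S\neq\varnothing$, we choose the subscripts opposite to the sign of the term. Define

$$b(a,S)=-(-1)^{|S|}A_T(a),\qquad W_{a,S}=\bigotimes_{i\in S}\xi_{a_i}\otimes\bigotimes_{i\notin S}\mu_{b(a,S)}.$$

Each $W_{a,S}$ is nonnegative, and (4.3) yields

$$fV+\mathop{\mathbf E}_a\sum_{S\neq\varnothing}b(a,S)\,W_{a,S}\equiv_D0.$$

We rewrite this relation as

$$f\cdot(V+\Delta)+\rho\equiv_D0, \tag{4.4}$$

where

$$\Delta=\mathop{\mathbf E}_a\sum_{S\neq\varnothing}W_{a,S},\qquad \rho=\mathop{\mathbf E}_a\sum_{S\neq\varnothing}\big(b(a,S)-f\big)\,W_{a,S}.$$

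Here $\Delta\geqslant0$. By (4.2),

$$\mathbf E[V+\Delta]\leqslant\sum_{S\subseteq[T]}(2\eta)^{|S|}\kappa^{T-|S|}=(\kappa+2\eta)^T\leqslant1+3T\gamma. \tag{4.5}$$

**Claim 4.2.** $\mathbf E|\rho|\leqslant n^{-dT/2}$.

*Proof.* Fix $a$ and $S$, and put $b=b(a,S)$. Substituting $\mu_b=v_b+\xi_b$ gives

$$W_{a,S}=\sum_{R\,:\,S\subseteq R\subseteq[T]}\ \bigotimes_{i\in S}\xi_{a_i}\otimes\bigotimes_{i\in R\setminus S}\xi_b\otimes\bigotimes_{i\notin R}v_b.$$

On the support of the term indexed by $R$, we have $h(\Phi(x_i))=b$ for all $i\notin R$. If $|R|\leqslant T/4$, this forces $f=b$, and the term contributes nothing to $\rho$. Every other term has mean at most $(2\eta)^{T/4}\kappa^T\leqslant2(2\eta)^{T/4}$. There are $3^T$ pairs $S\subseteq R$, and $|b-f|\leqslant2$. Hence

$$\mathbf E|\rho|\leqslant4\cdot3^T(2\eta)^{T/4}=4\cdot3^T\Big(\frac2n\Big)^{T/4}n^{-dT/2}\leqslant n^{-dT/2},$$

where the last step holds for $n\geqslant2^{10}$ and $T\geqslant8$. □

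*Step 3: exact orthogonality.* The function $f$ has $T\,N(n)=O(n^{3/2}\log^2n)$ variables, which is less than $n^2$ for large $n$. By Proposition 2.1(c) and Claim 4.2, there is $\rho'\equiv_D\rho$ with

$$\|\rho'\|_\infty\leqslant n^{2D}\,n^{-dT/2}=n^{-dT/4}\leqslant\gamma.$$

Define

$$w'=\frac{V+\Delta+f\rho'}{1-\gamma}.$$

Since $V\geqslant1$ and $\Delta\geqslant0$, we have $w'\geqslant1$. By (4.4), we have $w'f\equiv_D0$. Finally, (4.5) shows that

$$\mathbf E\,w'\leqslant\frac{1+3T\gamma+\gamma}{1-\gamma}\leqslant1+8T\gamma.\qquad\square$$

## 5. An almost uniform orthogonalizing distribution.

We now iterate Theorem 4.1 a constant number of times.

**Theorem 5.1.** *For all constants $0<\epsilon<1$ and $c>0$, there is an $\mathsf{AC}^0$ family $h:\{0,1\}^n\to\{-1,+1\}$ that has, for all large $n$, an $(\lceil n^{1-\epsilon}\rceil,\ 2^{-\log^cn})$-weight $w$. Moreover, $w=1$ on all but $2^{o(n)}$ inputs.*

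*Proof.* Fix an integer $k$ with $k/(k+2)>1-\epsilon$. Let $T$ be a large power of 2. Put $d_0=\lceil\log^{c+1}T\rceil$, and let $n_0$ be the least power of 2 with $n_0\geqslant T^2d_0$. Let $h_0$ be the parity of the first $d_0+1$ out of $n_0$ bits. The constant function 1 is a $(d_0,0)$-weight for $h_0$.

For $j=0,1,\dots,k-1$, put $d_{j+1}=Td_j/8$, and let $n_{j+1}$ be the least power of 2 with $n_{j+1}\geqslant T\,N(n_j)$. Define

$$h_{j+1}=A_T(h_j\circ\Phi_{n_j},\ \dots,\ h_j\circ\Phi_{n_j})$$

on disjoint blocks, padded with dummy variables to length $n_{j+1}$. Since $n_{j+1}\geqslant Tn_j$, the inequality $T^2d_j\leqslant n_j$ holds for every $j$.

We claim that $h_j$ has a $(d_j,\delta_j)$-weight with

$$\delta_j+2^{-d_0}\leqslant(9T)^j\,2^{-d_0}. \tag{5.1}$$

This is clear for $j=0$. Assume it for some $j<k$. We have $n_j^{-d_j}\leqslant2^{-d_0}$, and the right-hand side of (5.1) is below $1/(100T)$ for large $T$. Theorem 4.1 therefore applies and gives $\delta_{j+1}\leqslant8T(9T)^j2^{-d_0}$. This implies (5.1) for $j+1$.

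Since $k$ and $c$ are constants, $h_k$ has constant depth and size $T^{O(1)}$. Furthermore,

$$n_k\leqslant T^{k+2}\log^{O(1)}T,\qquad d_k\geqslant(T/8)^k.$$

Given $n$, take the largest $T$ for which $n_k\leqslant n$, and let $h$ be $h_k$ padded to $n$ variables. Then $T\geqslant n^{1/(k+2)}/\log^{O(1)}n$. For large $n$, it follows that $d_k\geqslant d$, where $d=\lceil n^{1-\epsilon}\rceil$, and that $\delta_k\leqslant2^{-\log^cn}$. Thus $h$ has a $(d,2^{-\log^cn})$-weight $w_0$.

For the last assertion, consider the functions $u:\{0,1\}^n\to[0,\infty)$ with

$$\mathbf E\,u=\mathbf E\,w_0-1,\qquad (1+u)h\equiv_d0.$$

They form a polytope, which contains $w_0-1$ and is cut out of the nonnegative orthant by at most $(n+1)^d+1=2^{o(n)}$ linear equations. A vertex $u$ has at most that many nonzero coordinates. Take $w=1+u$. □

*Remark 5.2.* Let $P$ be any polynomial of degree at most $n^{1-\epsilon}$ with $hP\geqslant-1$ on the whole cube. Then

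$$\mathbf E[hP]=-\mathbf E[(w-1)hP]\leqslant2^{-\log^cn}.$$

In particular, polynomials of this degree with values in $[-1,1]$ have negligible correlation with $h$ under the uniform distribution. By scaling, no polynomial of this degree represents $h$ in sign. The latter fact is the threshold degree bound of [23].

## 6. Main result.

It remains to pass from functions to matrices.

*Proof of Theorem 1.1.* Assume first that $n=2m$. Apply Theorem 5.1 on $m$ variables, with constants $\epsilon/2$ and $c+1$. We obtain a function $h$ and a $(d,\delta)$-weight $w$, where $d\geqslant m^{1-\epsilon/2}$ and $\delta=2^{-\log^{c+1}m}$. Define

$$f(x,y)=h(G(x,y)),\qquad B_{xy}=w(G(x,y))\,f(x,y).$$

The function $f$ is in $\mathsf{AC}^0$, and $B_{xy}M_{xy}=w(G(x,y))\geqslant1$.

Recall that $G(x,y)$ is uniformly distributed along every row and every column. The fraction of entries with $B_{xy}\neq M_{xy}$ is therefore at most $2^{o(m)-m}\leqslant2^{-n/3}$. For the same reason, the average of $|B_{xy}-M_{xy}|$ along any row or column equals $\mathbf E\,w-1\leqslant\delta\leqslant2^{-\log^cn}$. This proves properties 1 and 2.

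The Fourier coefficients of $wh$ vanish up to order $d$, and all of them are at most 2 in absolute value. By Theorem 2.4,

$$\|B\|\leqslant2^n\cdot2\cdot2^{-d/2}\leqslant2^n\cdot2^{-n^{1-\epsilon}},$$

which is property 3.

For $n=2m+1$, append a dummy bit to each of $x$ and $y$. This doubles both the order of $B$ and its spectral norm, and leaves all averages unchanged. The same estimates then hold for large $n$. □

We next show that the amount of reweighting is essentially the least possible.

**Proposition 6.1.** *Let $M=[f(x,y)]_{x,y\in\{0,1\}^n}$, where $f$ is in $\mathsf{AC}^0$. There is a constant $C$, depending only on the family $f$, such that for all large $n$ and all real matrices $B$,*

$$\mathbf E|B_{xy}-M_{xy}|+2^{-n}\|B\|\geqslant2^{-\log^Cn}.$$

*Proof.* By [16], at least half of the Fourier weight of $f$ lies on characters of order $\log^{O(1)}n$. Hence some character $\chi_S(x)\chi_{S'}(y)$ has correlation at least $2^{-\log^Cn}$ with $M$ in absolute value. Its correlation with $B$ is at most $2^{-n}\|B\|$, and its correlation with $M-B$ is at most $\mathbf E|B_{xy}-M_{xy}|$. □

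## 7. On communication and learning.

Throughout this section, $f$, $M$, and $B$ are given by Theorem 1.1 with constants $\epsilon/2$ and $c+1$. We write

$$\delta=2^{-\log^{c+1}n},\qquad \beta=2^{-n}\|B\|\leqslant2^{-n^{1-\epsilon/2}}.$$

*Proof of Corollary 1.2.* Let $R$ be any matrix with entries in $[-1,1]$. Writing $M=(M-B)+B$ and using (2.1), we get

$$\big|\mathbf E[M_{xy}R_{xy}]\big|\leqslant\delta+\beta\cdot2^{-n}\|R\|_\Sigma. \tag{7.1}$$

If $R$ has rank $r$, then $\|R\|_\Sigma\leqslant2^n\sqrt r$ by (2.1). This proves part 2.

For part 1, let $R_{xy}$ be the expected $\pm1$ output of the protocol on input $(x,y)$. Linial and Shraibman [17] showed that the matrix of acceptance probabilities of a $q$-qubit protocol with prior entanglement has factorization norm $2^{O(q)}$, and hence trace norm at most $2^{O(q)}\sqrt{|X|\,|Y|}$. Therefore $\|R\|_\Sigma\leqslant2^{O(n^{1-\epsilon})}\cdot2^n$. The success probability is $\frac12+\frac12\mathbf E[M_{xy}R_{xy}]$, and the claim follows from (7.1). □

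*Proof of Corollary 1.3.* Let $f_x(y)=f(x,y)$, and let $D_x(y)$ be proportional to $|B_{xy}|$. The average of $|B_{xy}|$ along a row lies in $[1,1+\delta]$. Hence $D_x(y)\geqslant2^{-n}/(1+\delta)$ for all $y$, so $D_x$ is within statistical distance $\delta$ of uniform.

For any $\phi:\{0,1\}^n\to[-1,1]$,

$$\mathop{\mathbf E}_x\Big(\mathop{\mathbf E}_{D_x}[f_x\phi]\Big)^2\leqslant2^{-3n}\,\|B\phi\|_2^2\leqslant\beta^2.$$

Put $q=2^{n^{1-\epsilon}}$ and $\tau=1/q$. By Markov's inequality, $|\mathbf E_{D_x}[f_x\phi]|>\tau$ for at most a $\beta^2/\tau^2$ fraction of the strings $x$.

Let the oracle answer 0 whenever 0 is a valid answer. Fix the learner's random bits, and consider the run in which every answer is 0. This run determines at most $q$ queries and one hypothesis. For all but a $(q+1)\beta^2/\tau^2=o(1)$ fraction of the strings $x$, each of these functions has correlation at most $\tau$ in absolute value with $f_x$ under $D_x$. For such $x$, this run is the one that occurs, and the hypothesis has error at least $\frac12-\frac\tau2$. □

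## 8. Open problems.

The main open problem is still that of Razborov and Sherstov [19]: can the reweighting be removed by passing to suitable multisets $X,Y$? In our terms, one needs weights of the product form $a(x)b(y)$. Proposition 6.1 shows that the uniform distributions on the full cube do not work. A sufficiently strong negative answer was known to imply $\mathsf{PH}^{cc}\neq\mathsf{PSPACE}^{cc}$. Cao, Qi, and Wang [11] recently proved that separation through the rigidity of the Walsh–Hadamard matrix. Their theorem relies on the algebraic structure of that matrix and does not cover arbitrary matrices of small spectral norm.

A second problem concerns depth, which in our construction grows with $1/\epsilon$ and $c$. Growth with $c$ is unavoidable by [16]. If the average change per entry is only required to be $o(1)$, does one fixed depth suffice for every $\epsilon$?
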